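# Estimating Clustering Coefficients from Node IDs Alone

Claude

*Autonomous unpublished manuscript*

A random walk that reads the friend list of each visited user estimates the clustering coefficients of a fast-mixing network in very few steps. We ask how long the walk must be when an observer sees only the IDs of the visited users, with no friend lists and no degrees. We consider a fixed additive error $\epsilon$ and graphs with at most $n$ nodes, absolute spectral gap at least $1/100$, and maximum degree at most $\Delta$.

When $\log^4 n\le\Delta\le n^{o(1)}$, we show that the global clustering coefficient takes exactly $n^{2/3+o(1)}$ steps for every $\epsilon\le1/10$. The network average clustering coefficient is harder still at small error. Its exponent lies between two bounds that both equal $1-(1+o(1))\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}$ as $\epsilon\to0$, so no exponent below 1 serves all accuracies. For smaller degrees we give an estimator whose walk length is independent of $n$, and we show that this length must be exponential in a power of $\Delta$.

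**Key Words and Phrases:** Estimation, anonymous random walk, clustering coefficient, lower bounds, moment matching

## 1. INTRODUCTION

Katzir and Hardiman [2015] estimate three measures of a social network from a random walk: the network average clustering coefficient, the global clustering coefficient, and the size. Their clustering estimators read the friend lists of the visited users. They contrast this with earlier methods based on the IDs of visited nodes, which they regard as uncompetitive when the lists are available. This raises the question of how much the lists are worth.

The question matters whenever the observer does not operate the walk. A log of a forwarded token or of a browsing session shows who was visited. It does not show which other choices were available, or how many there were.

One might expect a modest loss, since a walk reveals a triangle whenever it goes around one. However, it does so with a probability that depends on the degrees of the corners. If the degrees are visible, this bias can be divided out. We show that otherwise the bias can be very expensive to remove.

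This article makes three contributions. All concern a fixed additive error $\epsilon$ on graphs with at most $n$ nodes and a constant spectral gap. The first two assume that the degree bound $\Delta$ lies between $\log^4n$ and $n^{o(1)}$.

First, the global clustering coefficient takes $n^{2/3+o(1)}$ steps for every $\epsilon\le 1/10$. We give both an estimator and a matching lower bound.

Second, the exponent for the network average clustering coefficient depends on the accuracy. Its distance from 1 is asymptotic to $\log\log(1/\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$. Here too the upper and lower bounds agree, including the leading constant.

Third, for any $\Delta$, both coefficients can be estimated in $\Delta^{O(\Delta^{2/3})}$ steps regardless of $n$. For small $\epsilon$, any bound that is independent of $n$ must be at least $e^{\Omega(\Delta^{1/3})}$.

Hiding the lists thus changes which measures are hard. At polylogarithmic degree and with friend lists, both coefficients take polylogarithmically many steps, and the size takes $n^{1/2+o(1)}$. Without the lists the size costs no more, and it becomes the easiest of the three.

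Section 2 reviews earlier work. Section 3 defines the model and states the theorems. Section 4 presents the estimators, Section 5 proves the lower bounds, and Section 6 concludes. Auxiliary proofs appear in the appendix.

## 2. BACKGROUND AND PRIOR WORK

Ribeiro and Towsley [2010] estimate the average clustering coefficient using neighbor lists. Katzir and Hardiman [2015] treat both coefficients. For a coefficient bounded away from zero and a fixed accuracy, their bounds are $O(\Delta\tau_{mix})$ steps, where $\tau_{mix}$ is the mixing time. Bera and Seshadhri [2020] count triangles by a walk that can also query degrees and adjacency.

The closest estimator to our setting is that of Hardiman et al. [2009], which uses the return times of the walk together with the degrees of visited nodes. When degrees are visible, $\Delta^{O(1)}$ steps suffice in our setting, as we recall in Section 4. Our lower bounds show that the degrees cannot be dropped from such methods. We know of no earlier tight bound for either coefficient when degrees are hidden.

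Size estimation is better understood. Order $\sqrt n$ steps are necessary already on cubic expanders [Ben-Hamou et al. 2018; see also Kanade et al. 2017]. We use the usual birthday estimator, applied to edges, as a subroutine and claim no novelty for it.

Micali and Zhu [2016] introduced anonymous walks and used repeated walks from one node to reconstruct its neighborhood. Ivanov and Burnaev [2018] use the frequencies of such walks as graph features. Our lower bounds apply to every function of a single anonymous walk, including those frequencies.

Our proofs borrow two ideas. The first is moment matching, which gives nearly linear lower bounds for counting distinct elements [Raskhodnikova et al. 2009] and tight bounds for counting subgraphs from node samples [Klusowski and Wu 2018]. The second is the cube-root behavior of polynomials on the points $1,1/2,1/3,\ldots$, known from quantum query complexity [Zhandry 2012; Aaronson et al. 2020]. Lemma 5.1 is a version of the dual witness of Aaronson et al., and the polynomial in Section 4.3 is the familiar construction showing that the cube root is tight. The new step is to combine these ideas in connected expanders, where the walk revisits nodes both locally and after long excursions.

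## 3. PRELIMINARIES AND NOTATIONS

Let $G=(V,E)$ be a simple graph. Node $v$ has degree $d_v$ and lies in $l_v$ triangles. Put
$$D=\sum_v d_v,\qquad W=\sum_v d_v(d_v-1),\qquad S_j=\sum_v 2l_v\,d_v^{-j}.$$
The local clustering coefficient is $c_v=2l_v/(d_v(d_v-1))$, with $c_v=0$ if $d_v=1$. The network average and global coefficients are
$$\mathfrak c_l=\frac1{|V|}\sum_v c_v,\qquad \mathfrak c_g=\frac{S_0}{W}.$$

The simple random walk has transition matrix $P$ and stationary distribution $\pi(v)=d_v/D$. Its *gap* is one minus the largest absolute value of a nontrivial eigenvalue of $P$. We write $(x)_a=x(x-1)\cdots(x-a+1)$.

*Definition 3.1.* $\mathcal G(n,\Delta)$ is the class of connected graphs with between 3 and $n$ nodes, maximum degree at most $\Delta$, and gap at least $1/100$.

Such a graph contains a cycle, so $D\ge2|V|$. The Cauchy–Schwarz inequality then gives
$$1\le W/D\le\Delta,\qquad 1/\Delta\le |V|/D\le 1. \tag{1}$$

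Since IDs are arbitrary labels, all that they reveal is which steps visit the same node.

*Definition 3.2.* The *anonymous walk* is obtained from a stationary random walk by replacing each node with the rank of its first appearance. Let $r_l(n,\Delta,\epsilon)$ be the least length $r\ge1$ for which some estimator, given the anonymous walk, is within $\epsilon$ of $\mathfrak c_l$ with probability at least $2/3$ on every $G\in\mathcal G(n,\Delta)$. Define $r_g$ likewise for $\mathfrak c_g$.

**THEOREM 3.3.** *Fix $\epsilon\in(0,1)$ and an integer $s\ge3$ with $(s-2)!>1/\epsilon$. For all $n\ge3$ and $\Delta\ge2$,*
$$r_g\le n^{2/3}\Delta^{O(1)}\log n,\qquad r_l\le n^{1-1/s}\Delta^{O(1)}\log n,\qquad r_g,r_l\le\Delta^{O(\Delta^{2/3})}.$$
*The implied constants depend only on $\epsilon$ and $s$.*

**THEOREM 3.4.** *There are absolute constants $c,C>0$ such that for every integer $s\ge1$, all $\Delta\ge\Delta_0(s)$ and all $n\ge 3$,*
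$$r_g(n,\Delta,1/10)\ge\min\{e^{c\Delta^{1/3}},\ n^{2/3}\Delta^{-20}\},$$
$$r_l(n,\Delta,(Cs)^{-s})\ge\min\{e^{c\Delta^{1/3}},\ n^{1-1/(s+1)}\Delta^{-20}\}.$$

**COROLLARY 3.5.** *Let $n\to\infty$ with $\log^4n\le\Delta\le n^{o(1)}$.*

*(a) For every fixed $\epsilon\le1/10$, we have $r_g=n^{2/3+o(1)}$.*

*(b) For every sufficiently small fixed $\epsilon$,*
$$n^{1-1/s_1(\epsilon)-o(1)}\le r_l\le n^{1-1/s_2(\epsilon)+o(1)},$$
*where $s_1(\epsilon)$ and $s_2(\epsilon)$ are both asymptotic to $\log(1/\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$.*

PROOF. In this range $e^{c\Delta^{1/3}}\ge n$ for large $n$, and $\Delta^{O(1)}\log n=n^{o(1)}$. Both $\log (s-2)!$ and $\log (Cs)^s$ are asymptotic to $s\log s$. □

## 4. CLUSTERING COEFFICIENT ESTIMATION

This section proves Theorem 3.3. Three consecutive steps go around a given ordered triangle $(u,v,w)$ with probability $1/(Dd_vd_w)$. If degrees are visible, we can weight each such event by $d_vd_w$, or by $d_vd_w/(d_u(d_u-1))$, and obtain both coefficients in $\Delta^{O(1)}$ steps. Without degrees, we instead assemble a triangle from parts of the walk that are far apart in time.

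A *probe* is a stationary two-step walk $(x,y,z)$. Each possible probe has probability $1/(Dd_y)$, so its first edge $(x,y)$ is a uniform directed edge. From any node, the walk comes within $1/(100k)$ of stationarity in $O(\log(kD))$ steps. Hence a walk of length $O(k\log(kD))$ supplies $k$ probes that can be coupled to independent ones with probability $0.99$. We treat them as independent.

Table I lists five conditions on probes. Each can be checked from IDs, and each forces the union of its probes to be connected.

**Table I. Conditions on Probes**

| Probes | Condition | Probability |
|---|---|---|
| 1 | $x=z$ | $\lvert V\rvert/D$ |
| 2 | the first edges are equal | $1/D$ |
| 2 | $x=x'$ and $y\ne y'$ | $W/D^2$ |
| 3 | the first edges have the form $(u,v),(v,w),(w,u)$ | $S_0/D^3$ |
| $j+1$ | $j\ge1$ equal probes $(x,y,z)$, then one with first edge $(x,z)$ | $S_j/D^{j+1}$ |

**LEMMA 4.1.** *Consider a condition in Table I on $t\le s$ probes, with probability $\theta$. Let $\hat\theta$ be the fraction of ordered $t$-tuples of distinct probes that satisfy it. For $\delta,\eta\in(0,1)$, if $k\ge(n\Delta)^{1-1/s}\Delta^{O_s(1)}/(\delta^2\eta)$, then $D^{t-1}|\hat\theta-\theta|\le\delta$ with probability at least $1-\eta$.*

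PROOF. We bound the variance as in Hoeffding [1948]. Disjoint tuples are independent. An $O_s(k^{-i})$ fraction of the pairs of tuples share exactly $i\ge1$ probes. If both tuples satisfy the condition, then all $2t-i$ probes lie within distance $4t$ of the start of the first probe. This has probability at most $(\Delta^{O_s(1)}/D)^{2t-i-1}$. Therefore
$$\operatorname{Var}(D^{t-1}\hat\theta)\le\Delta^{O_s(1)}\sum_{i=1}^t D^{i-1}k^{-i}.$$
Since $D^{i-1}\le(n\Delta)^{i(1-1/s)}$ for $i\le s$, Chebyshev's inequality applies. □

The second row of the table estimates $D$ within a factor $1\pm O(\delta)$. For $s\ge3$, the other rows then estimate
$$|V|/D,\quad W/D,\quad S_0/D,\ \ldots,\ S_{s-1}/D$$
within $O_s(\Delta\delta)$, because each of these is at most $\Delta$. By (1), we can divide by $|V|/D$ or $W/D$ with a final error of $O_s(\Delta^2\delta)$. We take $\delta$ to be a small constant times $\Delta^{-2}$, and $\eta$ a small constant. The total walk length is $n^{1-1/s}\Delta^{O(1)}\log n$.

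### 4.1. Global Clustering Coefficient

Since $\mathfrak c_g=(S_0/D)/(W/D)$, we can take $s=3$. This proves the first bound of Theorem 3.3.

### 4.2. Network Average Clustering Coefficient

Here the target is $\sum_{j\ge2}S_j/|V|$, and each further term costs one more probe. Interpolation makes better use of the probes than truncation does. Define
$$\psi(x)=\frac{x^2}{1-x}\Bigl(1-\prod_{i=2}^{s-1}\frac{ix-1}{i-1}\Bigr)=\sum_{j=2}^{s-1}\psi_jx^j .$$
This is a polynomial because the product equals 1 at $x=1$. At $x=1/d$, the product vanishes for $2\le d\le s-1$, and has absolute value at most $1/(s-2)!$ for $d\ge s$. Thus $\psi(1/d)$ approximates $1/(d(d-1))$ with relative error at most $1/(s-2)!$ for every $d\ge2$. It follows that
$$\Bigl|\frac1{|V|}\sum_j\psi_jS_j-\mathfrak c_l\Bigr|\le\frac1{(s-2)!}<\epsilon .$$
Estimating each $S_j/|V|$ accurately enough proves the second bound.

### 4.3. A Walk Length Independent of the Size

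For small degrees, local backtracking can replace distant collisions. Write $q=1/(d_vd_w)$ and consider two patterns of consecutive steps, where $i,j\ge0$.

- The walk goes $j+1$ times around a triangle $(u,v,w)$ and makes $i$ extra round trips on $vw$. This has probability $D^{-1}\sum d_u^{-j}q^{j+1+i}$, summed over ordered triangles.
- The walk visits $u,v,w,v$ with $u\ne w$ and makes $i$ more round trips on $vw$. This has probability $D^{-1}\sum q^{1+i}$, summed over the $W$ such triples.

Fix a small constant $\delta$ and let $L=\lceil\Delta^{2/3}\rceil$. A rescaled Chebyshev polynomial $T$ of degree $O(\Delta^{2/3})$ satisfies $T(0)=1$ and $|T|\le\delta$ on $[\Delta^{-2},1/L]$. Set
$$g(q)=1-T(q)\prod_{k=1}^L(1-kq).$$
Then $g(0)=0$, and $|g(1/k)-1|\le\delta$ for all integers $1\le k\le\Delta^2$. The absolute values of the coefficients of $g$ sum to $\Delta^{O(\Delta^{2/3})}$.

The polynomial $g^{j+1}$ is divisible by $q^{j+1}$. So for each fixed $j$, a linear combination of the pattern probabilities approximates $S_j/D$ with relative error $O_j(\delta)$, and likewise for $W/D$. The frequency of immediate backtracking estimates $|V|/D$. Truncating $\sum_{j\ge2}S_j$ after $j=J$ has relative error at most $2^{1-J}$, so a constant number of terms suffices.

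Finally, since the gap is constant, the frequency of a pattern of length $\ell$ in $r$ steps has variance $O(\ell/r)$. By (1), a length of $r=\Delta^{O(\Delta^{2/3})}$ makes all sampling errors small enough. This completes the proof of Theorem 3.3.

## 5. LOWER BOUNDS

The idea is to attach many small random gadgets to an expander. If the walk enters a gadget through only a few new edges, the probability of what it sees there is a Laurent polynomial in the gadget's degrees. We choose two gadget distributions under which all these polynomials have equal means, while the clustering coefficients differ. One construction serves both coefficients.

Throughout, $s\ge1$ is fixed, $\Delta$ is large in terms of $s$, and $o(1)$ refers to $\Delta\to\infty$. Theorem 3.4 is trivial for $n<\Delta^{20}$, so assume $n\ge\Delta^{20}$. Set
$$M=\Delta^4,\qquad H=\lfloor\Delta/2\rfloor,\qquad R=\lfloor(H/400)^{1/3}\rfloor .$$
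The next two lemmas are proved in Appendix A.

**LEMMA 5.1.** *There are real weights $\mu_h$, on integers $h\in[4R,H]$, such that $\sum\mu_h=1$, $\|\mu\|_1\le1.1$, and $\sum\mu_hh^{-t}=0$ for $1\le t\le R$.*

**LEMMA 5.2.** *For every integer $1\le p\le\Delta^2$ there is a random multiple $U$ of $p$, with values in $[M-O_s(\Delta^2),M]$, whose first $s$ moments do not depend on $p$.*

### 5.1. The Random Networks

A *block* $B$ is a finite graph whose nodes may carry half-edges, called *ports*. Degrees include ports, and $p(B)$ is the total number of ports. We require the following.

- All degrees lie in $[1,\Delta]$, and $p(B)\le\Delta^2$.
- A node with ports has at least half of its degree in ports, and has at most one portless neighbor.
- No two portless nodes are adjacent.

A block therefore has at most $2p(B)$ nodes and total degree at most $3p(B)$. A *leaf* is a single node with one port.

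Suppose we are given finitely many blocks with real weights $\omega(B)$, not all zero, that sum to zero. Let $\omega^+$ and $\omega^-$ be the positive and negative parts, and let $\Omega$ be their common total. We also take a parameter $K\in\{1,\lfloor\Delta/7\rfloor\}$. Let $N$ be the largest multiple of $2K^2$ with $7MN\le n$, so that $N\ge n\Delta^{-5}\ge\Delta^{15}$. We build random graphs $G^+$ and $G^-$ in three steps.

*Backbone.* For every large even order there is a cubic graph whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt2+0.01$ [Friedman 2008]. Take one with $MN/K^2$ nodes, form its tensor product with the 5-cycle, and replace each node by $K$ nonadjacent twins. This *backbone* is triangle-free and $6K$-regular, with $5MN/K$ nodes. Its nonzero walk eigenvalues are products of those of the two factors, so its gap is at least $1/20$.

The $MN/K$ nodes over one vertex of the 5-cycle form an independent set. Split them into $M$ equal classes, and give each of them $K$ extra half-edges, called *sockets*. Each class has $N$ sockets.

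*Gadgets.* Draw $N$ independent gadgets as follows. Choose $B$ with probability $\omega^\pm(B)/\Omega$, and draw $U$ from Lemma 5.2 with $p=p(B)$. The gadget consists of $U/p(B)$ copies of $B$ and $M-U$ leaves. Number its $M$ ports in a uniformly random order.

*Wiring.* For each $t\le M$, independently match the $N$ ports numbered $t$ to the sockets of class $t$ by a uniformly random bijection.

**LEMMA 5.3.** *Every outcome $G^\pm$ belongs to $\mathcal G(n,\Delta)$, and all its triangles lie inside blocks.*

The proof is in Appendix B.

Let $f$ be the number of nodes, or the sum of $c_v$, $2l_v$ or $d_v(d_v-1)$ over the nodes. The copies of $B$ in one gadget contribute to $f$ an expected amount
$$\Lambda\sum_B\omega^\pm(B)\frac{f(B)}{p(B)},\qquad\text{where }\Lambda=\frac{\mathrm E\,U}{\Omega}. \tag{2}$$
The gadgets are independent, each contributes at most $\Delta^6$, and $N\ge\Delta^{15}$. By Chebyshev's inequality, $f(G^\pm)/N$ is within $o(1)$ of its mean with probability $1-o(1)$.

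### 5.2. When the Two Networks Look Alike

For now, start the walk at a uniform backbone node. We give the observer a *trace*, which is more informative than the anonymous walk. It names each visited backbone node. For any other visited node, it gives the index of its gadget and its rank of first appearance within that gadget.

A *fresh entry* is a step from the backbone into a gadget along an edge not previously traversed in either direction. A trace is *good* if every gadget has at most $s$ fresh entries and at most $R/2$ visits.

Fix a good trace and a gadget. Let $Q$ be the graph formed by the gadget's visited nodes and the steps between them. For $v\in Q$, let $\ell_v$ count the steps leaving $v$, and let $a_v$ count the distinct backbone nodes seen adjacent to $v$. Each of these $a_v$ edges was first crossed either by a fresh entry or by a step leaving $v$. Hence
$$a_v-\ell_v\le\#\{\text{fresh entries at }v\}-\#\{\text{steps from }v\text{ to nodes of }Q\}. \tag{3}$$

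Now identify some nodes of $Q$ according to an arbitrary partition, keeping loops and merging parallel edges. Call the components of the resulting graph its *pieces*. Every piece contains a fresh entry, so there are at most $s$ pieces. For a piece $F$ and a block $B$, define
$$Z_F(B)=\sum_{\varphi}\ \prod_{v}\bigl(\mathrm{ports}(\varphi(v))\bigr)_{a_v}\,d_{\varphi(v)}^{-\ell_v}.$$
The sum is over graph homomorphisms $\varphi:F\to B$, and the product is over the nodes of $Q$ that were merged into $F$.

*Definition 5.4.* The weights $\omega$ are *$s$-balanced* if
$$\sum_B\omega(B)\prod_{F\in\mathcal F}\frac{Z_F(B)}{p(B)}=0 \tag{4}$$
for every good trace, every gadget, every partition, and every subset $\mathcal F$ of the resulting pieces. The empty subset gives $\sum\omega(B)=0$.

**LEMMA 5.5.** *There is an absolute constant $c>0$ with the following property. If $\omega$ is $s$-balanced and $r\le\min\{e^{c\Delta^{1/3}},N^{s/(s+1)}/40\}$, then the anonymous walks of length $r$ on $G^+$ and $G^-$ are within total variation distance $1/10$.*

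PROOF. We show that each good trace has the same probability under both signs. Condition on the wiring bijections, which fix the $M$ backbone neighbors of each gadget. A trace inconsistent with the backbone or the wiring has probability zero under both signs.

For any other trace, the start and the steps leaving backbone nodes contribute a factor that does not depend on the sign. The gadgets are independent, so each contributes its own factor. Averaging over the port numbering, this factor is
$$\frac1{(M)_a}\ \mathrm E\sum_{\varphi}\ \prod_{v\in Q}\bigl(\mathrm{ports}(\varphi(v))\bigr)_{a_v}d_{\varphi(v)}^{-\ell_v},\qquad a=\sum_va_v,$$
where $\varphi$ ranges over the *injective* homomorphisms from $Q$ to the gadget.

Apply Möbius inversion on the partitions of the nodes of $Q$. It writes the sum as a fixed linear combination of sums over all homomorphisms from quotients of $Q$. Each such sum factors over the pieces, as
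$$\prod_F\Bigl(U\,\frac{Z_F(B)}{p(B)}+(M-U)\,Z_F(\text{leaf})\Bigr).$$
Expand the product. The coefficient of $\prod_{F\in\mathcal F}Z_F(B)/p(B)$ is a polynomial in $U$ of degree at most $s$. By Lemma 5.2, its expectation does not depend on $B$. The difference between the two signs is therefore a linear combination of the sums (4), and it vanishes.

Appendix C shows that a trace of $r+500$ steps is good with probability at least $0.98$. The two trace distributions are thus within $0.02$. The same appendix shows that discarding the first 500 steps leaves a walk within $0.01$ of a stationary one. Its anonymous walk is a function of the trace, and the lemma follows. □

Suppose that a coefficient concentrates on $G^+$ and on $G^-$ around two values that differ by a constant larger than $2\epsilon$. An estimator with error $\epsilon$ would identify the sign with probability $2/3-o(1)$ under either sign. Lemma 5.5 rules this out for walks of the stated length. Since $N^{s/(s+1)}/40\ge n^{s/(s+1)}\Delta^{-20}$, it remains to find balanced weights that separate each coefficient.

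### 5.3. Global Clustering Coefficient

Take $s=2$ and $K=1$. For each $h$ in the support of $\mu$, use two blocks: the clique $K_{h+1}$ and the complete bipartite graph $K_{h,h}$. Every node has $h$ ports, and hence degree $2h$. Give the clique weight $\mu_h/h$ and the bipartite block weight $-\mu_h/h$.

**LEMMA 5.6.** *These weights are 2-balanced.*

PROOF. Let $F$ be a piece with $|F|$ vertices, $e_F$ edges and $s_F$ fresh entries. For either block,
$$\frac{Z_F(B)}{p(B)}=\frac{\rho_F(h)}h\prod_v(h)_{a_v}(2h)^{-\ell_v},$$
where $\rho_F(h)$ is the number of homomorphisms $F\to B$ divided by the number of nodes of $B$.

For the clique, $\rho_F(h)$ is the chromatic polynomial of $F$ at $h+1$, divided by $h+1$. For the bipartite block, it is $h^{|F|-1}$ if $F$ is bipartite and zero otherwise. In both cases it is a polynomial of degree at most $|F|-1$, and it equals $h^{|F|-1}$ when $F$ is a tree.

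If every piece in $\mathcal F$ is a tree, the two blocks with the same $h$ cancel in (4). This includes the empty set.

Otherwise, (3) shows that $Z_F(B)/p(B)$ is a Laurent polynomial in $h$ with highest power at most
$$(|F|-1)-1+(s_F-e_F).$$
This is at most $s_F-1$ for every piece, and at most $s_F-2$ for a piece that is not a tree. Since $\sum s_F\le2$, the product over $\mathcal F$ has no positive power of $h$. After multiplication by $1/h$, all its powers lie in $[-R/2-3,-1]$. Lemma 5.1 annihilates these. □

We now compute the coefficients. Per port, a clique contributes $h-1$ to $S_0$ and a bipartite block contributes nothing. Both contribute $4h-2$ to $W$. By (2), the expected contributions of one gadget are
$$\Lambda(\|\mu^\pm\|_1+o(1))\ \text{ to }S_0,\qquad \Lambda(4\|\mu\|_1+o(1))\ \text{ to }W.$$
The backbone adds $O(M)$ per gadget to $W$. This is $o(\Lambda)$, because $\Omega=\sum|\mu_h|/h=o(1)$.

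Thus $\mathfrak c_g(G^\pm)$ concentrates around $\|\mu^\pm\|_1/(4\|\mu\|_1)$. The two values differ by $1/(4\|\mu\|_1)>0.22$. This proves the first bound of Theorem 3.4.

### 5.4. Network Average Clustering Coefficient

Take any $s\ge1$ and $K=\lfloor\Delta/7\rfloor$. The block $B(m,h)$ has a portless *center* adjacent to $m$ *hubs*. The first two hubs are adjacent to each other, and the remaining $m-2$ are called *ordinary*. Give each hub enough ports to have degree $h$, and add $m+2$ leaves. The block then has $2m+3$ nodes and exactly $mh$ ports.

For $2\le m\le2s+3$, define
$$\nu_m=(-1)^m\binom{2s+1}{m-2}m^s,\qquad \omega(B(m,h))=\nu_m\mu_h\,mh .$$
A finite difference of order $2s+1$ annihilates polynomials of degree at most $2s$. Hence
$$\sum_m\nu_mm^t=0\qquad(-s\le t\le s). \tag{5}$$
Also, $m^{s-1}/(m-1)$ differs from $1/(m-1)$ by such a polynomial. Therefore
$$\sum_m\frac{2\nu_m}{m(m-1)}=2\sum_{i=0}^{2s+1}\binom{2s+1}{i}\frac{(-1)^i}{i+1}=\frac1{s+1}. \tag{6}$$

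The center's degree is thus hidden from low powers of $m$, but it affects the clustering coefficient. The next proof shows that a higher power of $1/m$ always comes with a negative power of $h$.

**LEMMA 5.7.** *These weights are $s$-balanced.*

PROOF. The empty set satisfies (4) by (5). Let $\mathcal F$ contain $\kappa\ge1$ pieces. Group the homomorphisms by the *role* given to each vertex: center, first hub, second hub, ordinary hub, or leaf. Whether a role assignment respects adjacency does not depend on $m$ or $h$. We may assume that $a_v=0$ at all nodes in the center role, since the term is zero otherwise.

Fix an assignment. Let $i$ and $j$ be the numbers of vertices in the ordinary hub and leaf roles. Let $k$ be the number of steps leaving nodes in the center role. The contribution of the assignment to $\prod_F Z_F$ is
$$(m-2)^i(m+2)^jm^{-k}\,\beta(h),$$
where $\beta$ is a Laurent polynomial independent of $m$. Two observations bound the powers.

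- A vertex in the ordinary hub or leaf role is first reached by a fresh entry or by a step from the center. So $i+j\le s+k$.
- Each visit to the center is reached by a step from a hub. By (3), the highest power in $\beta$ is at most $s-k$. Its lowest power is at least $-R/2$.

In (4), this contribution is multiplied by $\nu_m\mu_h(mh)^{1-\kappa}$. Put $t=k+\kappa-1$. Apart from $\nu_m\mu_h$, the result is a function of $m$ with powers in $[-t,s]$, times a function of $h$ with powers in $[-R/2-s,\,s-t]$.

If $t\le s$, the sum over $m$ vanishes by (5). If $t>s$, the sum over $h$ vanishes by Lemma 5.1. □

The local coefficients in $B(m,h)$ sum to
$$\frac2{m(m-1)}+\frac4{h(h-1)}.$$
By (2), (5) and (6), the expected sum of local coefficients per gadget is larger in $G^+$ than in $G^-$ by exactly $\Lambda/(s+1)$.

By (5), the expected number of nodes per gadget is the same under both signs. Including the backbone's share, it is at most
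$$O(s\|\nu\|_1)\Lambda+O_s(\Delta^2)+O(M/\Delta).$$
Since $\Omega=O(s\Delta\|\nu\|_1)$ and $\mathrm E\,U\ge M/2$, this is $O(s\|\nu\|_1)\Lambda$ for large $\Delta$.

Thus $\mathfrak c_l(G^+)$ and $\mathfrak c_l(G^-)$ concentrate around values that differ by at least $1/O(s^2\|\nu\|_1)$. As $\|\nu\|_1\le2^{2s+1}(2s+3)^s$, the difference is at least $3(Cs)^{-s}$ for an absolute constant $C$. This completes the proof of Theorem 3.4.

## 6. CONCLUSIONS

For expanders whose degree bound lies between $\log^4n$ and $n^{o(1)}$, we determined the cost of seeing only node IDs. The global clustering coefficient takes $n^{2/3+o(1)}$ steps at any fixed error up to $1/10$. The exponent for the network average coefficient tends to 1 as the error shrinks, at a rate that we identified. Revealing the degree of each visited node is enough to reduce both costs to $\Delta^{O(1)}$.

These are worst-case bounds for a passive observer. The hard networks for the average coefficient have an average degree that grows with $\Delta$, and we have not optimized the polynomial factors in $\Delta$. We also leave open the exact exponent of $r_l$ at a given $\epsilon$, and the gap between the powers $1/3$ and $2/3$ of $\Delta$ in the bounds that are independent of $n$.

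## APPENDIX

### A. THE TWO MOMENT LEMMAS

PROOF OF LEMMA 5.1. Let $Y=H/100$, so that $R^3\le Y/4$. Put $h_0=H$. For $1\le j\le R$, put $z_j=Y/j^2$ and $h_j=\lfloor z_j\rfloor\ge4R$. For distinct $i,j\in[1,R]$,
$$\frac1{|z_i-z_j|}=\frac{i^2j^2}{Y|i^2-j^2|}\le\frac{j^2R}Y\le\frac{j^2}{4R^2}\le\frac14 .$$
Thus the $h_j$ are distinct, and
$$|h_i-h_j|\ge|z_i-z_j|-1\ge|z_i-z_j|\,e^{-j^2/(2R^2)}.$$

Define
$$\mu_{h_j}=\prod_{0\le i\le R,\ i\ne j}\frac{h_j}{h_j-h_i}.$$
These are the Lagrange weights for evaluating a polynomial of degree at most $R$ at zero from its values at the points $1/h_j$. This gives the required identities.

For $j\ge1$, the factor with $i=0$ has absolute value at most $1/(99j^2)$. The other factors have product at most
$$e^{j^2/(2R)}\prod_{1\le i\le R,\ i\ne j}\frac{i^2}{|i^2-j^2|}=2e^{j^2/(2R)}\frac{R!^2}{(R-j)!(R+j)!}=2e^{j^2/(2R)}\prod_{i=1}^j\Bigl(1-\frac j{R+i}\Bigr)\le2$$
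in absolute value. Hence $\sum_{j\ge1}|\mu_{h_j}|<0.04$. Since the weights sum to 1, we have $\|\mu\|_1\le1.1$. □

PROOF OF LEMMA 5.2. The vector of the first $s$ moments of the uniform distribution on $[0,1]$ lies in the interior of the convex hull of $\{(x,\ldots,x^s):x\in[0,1]\}$. Otherwise, a supporting hyperplane would give a nonzero polynomial that is nonnegative on $[0,1]$ and has integral zero.

The vector therefore lies in the interior of the convex hull of finitely many points of this curve, and it remains there if those points are moved slightly. So there is $J=J(s)$ such that every $1/J$-dense subset of $[0,1]$ supports a distribution with these moments. Rescale $[0,1]$ to $[M-J\Delta^2,M]$, where the multiples of $p$ form such a subset. □

### B. PROOF OF LEMMA 5.3

Each gadget has exactly one edge to each class. The graph is therefore simple, and no two nodes of one gadget share a backbone neighbor. The backbone is triangle-free, its nodes with sockets are independent, and different gadgets are not adjacent. So all triangles lie inside blocks. There are at most $7MN\le n$ nodes, and backbone degrees are at most $7K\le\Delta$.

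For the gap, take a function $f$ on the nodes and a sign $\sigma\in\{1,-1\}$, and put
$$\mathcal E=\sum_{xy\in E}(f(x)-\sigma f(y))^2 .$$
If $\sigma=1$, subtract from $f$ its mean on the backbone, which does not change $\mathcal E$. For either sign, the gap of the backbone gives
$$6K\sum_{\text{backbone}}f^2\le20\,\mathcal E.$$
The backbone thus contributes at most $24\,\mathcal E$ to $\sum_vd_vf(v)^2$.

Apply the inequality $f(x)^2\le2(f(x)-\sigma f(y))^2+2f(y)^2$ across the port edges. The nodes with ports contribute at most
$$4\,\mathcal E+4K\sum_{\text{backbone}}f^2\le20\,\mathcal E.$$
Apply it again across the edges at portless nodes. These nodes contribute at most $2\,\mathcal E+2\cdot20\,\mathcal E$.

Altogether, $\sum_vd_vf(v)^2\le86\,\mathcal E$. The case $\sigma=1$ shows that the second largest eigenvalue of $P$ is at most $1-1/86$. The case $\sigma=-1$ shows that the smallest is at least $-1+1/86$. □

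### C. MOST TRACES ARE GOOD

Let $r'=r+500$, with $r$ as in Lemma 5.5. Then $r'\le N^{s/(s+1)}/20$.

*The starting distribution.* We have $30MN\le D\le34MN$. So the uniform distribution on the backbone has density at most 2 with respect to $\pi$. After 500 steps, its total variation distance from $\pi$ is at most $0.99^{500}<0.01$.

*Fresh entries.* Condition on the gadgets and their port numberings, and reveal each wiring edge only when the walk first crosses it. At a fresh entry, the gadget reached is uniform among at least $N-r'\ge N/2$ candidates. Given the past, a step is therefore a fresh entry to a specified gadget with probability at most $2/N$. The probability that some gadget has $s+1$ fresh entries is at most
$$N(2r'/N)^{s+1}\le10^{-(s+1)}\le0.01.$$

*Visits.* Fix the graph, let $S$ be the node set of a gadget, and let $X$ count the visits of a stationary walk to $S$. We have $\pi(S)\le1/(10N)$. Let $\Pi$ denote multiplication by the indicator of $S$. On $L^2(\pi)$,
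$$\|\Pi P^t\Pi\|\le\pi(S)+0.99^t,$$
and the sum of these bounds over $1\le t\le r'$ is at most 100. Summing over the times of $k$ visits gives
$$\mathrm E\binom Xk\le r'\pi(S)\,100^{k-1}.$$

Take $k=\lfloor R/400\rfloor$. If $X>R/2$, then $\binom Xk\ge(X/k)^k\ge200^k$. Hence $\Pr[X>R/2]\le r'\pi(S)2^{-k}$. Sum over the gadgets and multiply by 2 for the starting distribution. Some gadget has more than $R/2$ visits with probability at most $2r'2^{-k}$. Since $k=\Theta(\Delta^{1/3})$, this is at most $0.01$ when the absolute constant $c$ is small enough and $\Delta$ is large. □
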